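# A Sharp Scaling Limit of Rotor-Angle Feedback for Orbital Stability of Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how Jiang's rotor-angle feedback, in which every synchronous generator (SG) tracks one leader, scales with the number $g$ of SGs. We consider constant-flux SGs that export real power and satisfy Jiang's shifted dissipativity condition, except that the leader's damping and inertia are free. The networks have dynamic lines with impedance angle at most $\theta$, shunts with bounded time constants, and smooth balanced monotone loads. First, we show that the least leader damping for which some inertia gives local orbital stability on all such networks has the exact order $g^{\mu}\ln g$, where $\mu=\sin^2(\theta/2)<1/2$. The existing certificate requires damping of order at least $g$. Second, once this damping is provided, it suffices that damping plus inertia have order $g^{1/2}$, and the exponent $1/2$ cannot be lowered. The upper bounds follow from an $\ell^p$ energy balance, and the lower bounds from explicit radial networks. For sufficiently damped SGs with equal parameters, tracking the average rotor angle removes the dependence on $g$.

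## I. Introduction

This paper asks how large a power network the rotor-angle feedback of Jiang [1] can stabilize. In a shared reference frame, an SG that exports real power is not shifted passive [1, Remark 3], and converters meet a similar obstruction at low frequencies [2], [3]. Ref. [1] therefore uses a supply rate that pairs the terminal voltage with the stator flux. It adds a current injection that ties each SG to the rotor angle of the first SG, which we call the leader. Local orbital stability then follows from one condition per SG and one inequality involving the whole network. Whether that inequality is needed, and what it costs as the number $g$ of SGs grows, is not addressed there.

Two lines of work are close to this question. Decentralized certificates for grids with dynamic lines [4], [5] give sufficient conditions through quadratic constraints on the devices. The literature on scale fragility [6], [7] shows that high-order leader–follower consensus on large undirected graphs of bounded degree is unstable, because the smallest eigenvalue of the grounded Laplacian tends to zero. That mechanism is absent here, since every SG hears the leader directly. The difficulty is electrical: the feedback moves $g$ current sources in unison, and the network can concentrate their effect on the leader.

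Our first result concerns the class defined in Section II, with lines of impedance angle at most $\theta$. The leader damping needed in the worst case, with free inertia, has the exact order

$$g^{\mu}\ln g,\qquad \mu=\sin^2(\theta/2).$$

We also show that the inequality of [1] demands damping of order at least $g$ on every network of the class.

Our second result is that damping plus inertia must grow as $g^{1/2-o(1)}$, even with linear loads, and that order $g^{1/2}$ is enough when the damping requirement is met. Hence the network inequality of [1] cannot be replaced by any condition on the individual SGs that is independent of $g$. To our knowledge, these are the first lower bounds for this feedback.

The upper bounds come from testing Kirchhoff's current law (KCL) against $|v|^{p-2}v$ instead of $v$. The angle $\arccos|1-2/p|$ that governs this test is classical in the $L^p$ theory of semigroups and elliptic operators [8]–[10], and Lemma 1 below is a discrete form of that known condition. Our contribution is to combine it with the storage function of [1] and to build networks that attain the resulting bound. These networks contain a lossy, lumped relative of the exponential transmission line [11]. Destabilization of an oscillator by the frequency slope of its load is also classical [12].

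Section II states the model. Section III develops the $\ell^p$ energy balance, and Section IV derives the scaling laws. Section V gives examples, and Section VI concludes. The constructions are in the Appendix.

## II. Problem Setup

### A. Notation

We write $\langle u,v\rangle=\operatorname{Re}\{u^*v\}$, and $j$ is the imaginary unit. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the data $\mathcal P,\alpha,\bar\omega$ introduced below and on parameters declared fixed. They never depend on $g$, the network, or the leader's damping and inertia.

### B. Dynamical Model

We use the model of [1]. SG $i=1,\dots,g$ is connected to bus $i$. It has rotor phasor $\xi_i$, with $|\xi_i|=1$, and draws the current $I_i$:

$$J_i\dot\omega_i=-D_i\omega_i+T_{m,i}+\lambda_i\langle I_i,j\xi_i\rangle,\quad \dot\xi_i=j\omega_i\xi_i,\quad L_i\dot I_i=-R_iI_i-j\lambda_i\omega_i\xi_i+V_i. \tag{1}$$

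A line $e$ from bus $b$ to bus $b'$ and a bus $b$ obey

$$L_e\dot I_e=-R_eI_e+V_b-V_{b'},\qquad C_b\dot V_b=-G_bV_b-\Upsilon_b(V_b)-I_b+\gamma_b+I_b^{\rm in}. \tag{2}$$

Here $\Upsilon_b$ is a static load, $I_b^{\rm in}$ is the net inflow from the lines, and $I_b=\gamma_b=0$ at buses without an SG. With $a_i=\lambda_i/L_i$, the feedback of [1] is

$$\gamma_i=-a_i\big(\xi_i-\bar\xi_i\,\xi_1/\bar\xi_1\big). \tag{3}$$

Bars denote the phasors of a synchronous steady state of frequency $\bar\omega>0$.

### C. Modeling Assumptions

The operating point of an SG is the ratio $\bar I/\bar\xi$. It determines $\bar V=(R+j\bar\omega L)\bar I+j\bar\omega\lambda\bar\xi$ up to rotation. Put $\mathcal K=\lambda\langle\bar I,\bar\xi\rangle$ and $k=\lambda^2/L$. The shifted dissipativity condition of [1] is that, for some $\sigma>0$,

$$\mathbf M(\sigma)=\begin{bmatrix}D-\sigma J&0&\lambda/2\\0&\sigma\mathcal K&-\frac\lambda2(\frac RL-\sigma)\\ \lambda/2&-\frac\lambda2(\frac RL-\sigma)&R\end{bmatrix}\succ0. \tag{4}$$

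Fix $\alpha>0$ and a nonempty compact set $\mathcal P$ of tuples $(J,D,R,L,\lambda,\sigma,\bar I/\bar\xi)$. In each tuple the first six entries are positive, (4) holds, and $\langle\bar V,\bar I\rangle<0$.

- **A1 (SGs).** The data of each SG belong to $\mathcal P$, except that $J_1,D_1>0$ are free. Each $T_{m,i}$ balances the steady-state torque.
- **A2 (Time constants).** The network is connected, $R_e\ge\alpha L_e>0$, and $G_b\ge\alpha C_b>0$.
- **A3 (Loads).** Each $\Upsilon_b$ is continuously differentiable and monotone, i.e., $\langle\Upsilon_b(V)-\Upsilon_b(V'),V-V'\rangle\ge0$. It is also balanced: $\Upsilon_b(uV)=u\Upsilon_b(V)$ for $|u|=1$.

A system (1)–(3) with a synchronous steady state satisfying A1–A3 is called *admissible*. These systems form a subclass of those modeled in [1]. A2 bounds the impedance angle of every line by $\theta$, where

$$\theta=\arctan(\bar\omega/\alpha),\qquad \mu=\sin^2(\theta/2)\in(0,1/2). \tag{5}$$

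*Remark 1:* As in [1], linear loads $\Upsilon(V)=yV$ with $\operatorname{Re}y\ge0$ are allowed. Any admittance with positive real part is therefore the value of an admissible shunt at a prescribed frequency. Take $G$ equal to the real part and $C=G/\alpha$, and correct the imaginary part by a load with imaginary $y$. We use this realization unless we state otherwise.

### D. Stability of a Synchronous Orbit

In the frame rotating at $\bar\omega$, the synchronous orbit is a circle of equilibria. We call the system *stable* if the Jacobian has a simple zero eigenvalue and all other eigenvalues have negative real parts. We call it *unstable* if some eigenvalue has positive real part. In the leader's rotor frame the orbit reduces to one equilibrium. Hence the first property gives local exponential orbital stability, and the second rules out orbital stability.

## III. $\ell^p$ Dissipativity of Power Networks

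### A. Linearized Dynamics

In the rotating frame, let $f_i$, $v_b$, $\iota_e$ and $\delta_i$ be the deviations of $I_i+a_i\xi_i$, $V_b$, $I_e$ and the rotor angle. Linearizing (1) gives

$$\begin{aligned}L_i\dot f_i&=-(R_i+j\bar\omega L_i)f_i+v_i+R_ia_i\,j\bar\xi_i\delta_i,\\ J_i\ddot\delta_i+D_i\dot\delta_i+(\mathcal K_i+k_i)\delta_i&=\lambda_i\langle f_i,j\bar\xi_i\rangle.\end{aligned} \tag{6}$$

By (3), the SG and its feedback together inject $-f_i+a_ij\bar\xi_i\delta_1$ into bus $i$.

These equations are real-linear. We complexify them by treating $v$ and $v^*$ as independent variables, with amplitudes $\mathbf v=(v^+,v^-)$ multiplying $e^{st}$. We call $v^\pm$ the sidebands and give $\mathbb C^2$ one half of its usual real inner product. Real quadratic inequalities then carry over to complexified solutions. The response to a real input satisfies $v^-(s)=v^+(s^*)^*$.

A line has the sideband impedances $R_e+L_e(s\pm j\bar\omega)$. For $\operatorname{Re}s>-\alpha$, define

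$$\mu^+(s)=\sin^2\!\big(\tfrac12\arg(\alpha+j\bar\omega+s)\big),\qquad \hat\mu(s)=\max\{\mu^+(s),\mu^+(s^*)\}.$$

Then $\hat\mu(0)=\mu$ and $0<\hat\mu(s)<1/2$.

### B. Energy Balance for Each Edge

**Lemma 1 (Lines):** Let $\operatorname{Re}s>-\alpha$, $2\le p<\infty$, $1/p\ge\hat\mu(s)$, and $\Psi(\mathbf v)=|\mathbf v|^{p-2}\mathbf v$. Every line satisfies

$$\langle\Psi(\mathbf v_b)-\Psi(\mathbf v_{b'}),\boldsymbol\iota_e\rangle\ge0. \tag{7}$$

For the upper sideband alone, $1/p\ge\mu^+(s)$ suffices.

*Proof:* Put $\mathbf d=\mathbf v_b-\mathbf v_{b'}$. We have $\langle\mathbf d,\boldsymbol\iota_e\rangle=(R_e+L_e\operatorname{Re}s)|\boldsymbol\iota_e|^2$ and $|\mathbf d|\le\max_\pm|R_e+L_e(s\pm j\bar\omega)|\,|\boldsymbol\iota_e|$. By A2,

$$\langle\mathbf d,\boldsymbol\iota_e\rangle\ge(1-2\hat\mu(s))|\mathbf d||\boldsymbol\iota_e|\ge(1-2/p)|\mathbf d||\boldsymbol\iota_e|.$$

The real Jacobian of $\Psi$ is symmetric, with eigenvalues between $|\mathbf v|^{p-2}$ and $(p-1)|\mathbf v|^{p-2}$. Averaging it along a segment gives $\Psi(\mathbf v_b)-\Psi(\mathbf v_{b'})=\mathbf S\mathbf d$, where $\mathbf S$ is symmetric with spectrum in $[m,(p-1)m]$ for some $m\ge0$. Hence

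$$\langle\mathbf S\mathbf d,\boldsymbol\iota_e\rangle\ge\tfrac{pm}2\langle\mathbf d,\boldsymbol\iota_e\rangle-\tfrac{(p-2)m}2|\mathbf d||\boldsymbol\iota_e|\ge0.$$

The scalar case is identical. ∎

An SG is *locked* if its rotor equation is deleted and its angle deviation is set to zero.

**Lemma 2 (Network response):** There is $0<\epsilon\le\frac12\min\{1,\alpha,\bar\omega\}$, depending only on $\mathcal P,\alpha,\bar\omega$, with the following property. Lock the leader and any other SGs of an admissible system. The resulting linear system has no eigenvalue in $\mathbb H=\{\operatorname{Re}s\ge-\epsilon\}$. Its response to currents $\mathbf w_i$ injected at the SG buses satisfies

$$\|\mathbf v\|_p\lesssim(1+|s|)^2\|\mathbf w\|_p,\qquad s\in\mathbb H,\quad \hat\mu(s)\le1/p\le1/2, \tag{8}$$

where both norms are taken over the $g$ SG buses.

*Proof: Step 1 (SGs).* For an unlocked SG, take the quadratic part of the storage function of [1],

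$$H=\tfrac12J(\dot\delta+\sigma\delta)^2+\tfrac12(\mathcal K+\sigma D-\sigma^2J)\delta^2+\tfrac12L|f|^2.$$

It is positive definite by (4). Write $f-aj\bar\xi\delta=(x_d+jx_q)\bar\xi$ and $\mathbf z=(\dot\delta,\delta,-x_q)^{\mathsf T}$. Differentiation along (6) gives

$$\dot H=-\mathbf z^{\mathsf T}\mathbf M(\sigma)\mathbf z-Rx_d^2+\langle f,v\rangle.$$

For an exponential solution with state amplitude $\mathbf x$, the left side is $2H\operatorname{Re}s$. By compactness of $\mathcal P$, for small $\epsilon$ we obtain $\langle\mathbf f,\mathbf v\rangle\gtrsim|\mathbf x|^2$ on $\mathbb H$. A locked SG satisfies the same bound if $\epsilon\le R/(2L)$, because $\langle\mathbf f,\mathbf v\rangle=(R+L\operatorname{Re}s)|\mathbf f|^2$. In both cases $|\mathbf v|\lesssim(1+|s|)|\mathbf x|$ by (6). Therefore

$$\langle\mathbf f,\mathbf v\rangle\gtrsim|\mathbf x|^2\gtrsim(1+|s|)^{-2}|\mathbf v|^2. \tag{9}$$

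*Step 2 (Summation).* Pair KCL at bus $b$ with $\Psi(\mathbf v_b)$ and sum over all buses. The lines contribute nonnegative terms by (7). By A3, each shunt with its load contributes at least $(G_b+C_b\operatorname{Re}s)|\mathbf v_b|^p\ge\frac12G_b|\mathbf v_b|^p$. With (9) and Hölder's inequality,

$$(1+|s|)^{-2}\|\mathbf v\|_p^p\lesssim\|\mathbf v\|_p^{p-1}\|\mathbf w\|_p,$$

which is (8). If $\mathbf w=0$, the shunt terms force all voltages to vanish. The line equations and (9) then force all other states to vanish. ∎

The case $p=2$ also shows that every subnetwork of the locked system is passive on $\mathbb H$.

### C. An Extremal Feeder

A *feeder* is a path of buses from $\mathsf A$ to $\mathsf B$ that satisfies A2 and has linear loads. It does not couple the sidebands, so we describe the upper one. Attach to its ends external admittances $Y_{\mathsf A}^{\rm ext}(s)$ and $Y_{\mathsf B}^{\rm ext}(s)$ that are analytic and have nonnegative real parts on $\mathbb H$. Let $Z_{\mathsf{BA}}(s)$ be the voltage at $\mathsf B$ per unit current injected at $\mathsf A$, and define the other impedances likewise.

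**Lemma 3:** Fix $\nu\ge0$ and $K\ge1$. For all large $n$, if $|Y_{\mathsf A}^{\rm ext}(j\nu)|\le Kn$ and $|Y_{\mathsf B}^{\rm ext}(j\nu)|\le K$, there is a feeder such that:

1. On $\mathbb H$, $|Z_{\mathsf{AA}}|\le1/n$, $|Z_{\mathsf{BB}}|\le1$, and $|Z_{\mathsf{BA}}|=|Z_{\mathsf{AB}}|\le n^{\mu^+(s)-1}$.
2. $|Z_{\mathsf{BA}}(j\nu)|\gtrsim n^{\mu^+(j\nu)-1}$.
3. If $\nu=0$, then $Z_{\mathsf{BA}}'(0)/Z_{\mathsf{BA}}(0)=\kappa\ln n+O(\sqrt{\ln n})$, where $j\kappa=\dfrac{\sin\theta}{2(\alpha+j\bar\omega)}$.

The proof is in Appendix A. The third part is the source of the logarithm in our lower bound.

## IV. Stability Implications for Multimachine Systems

### A. Characteristic Equation

Delete the leader's rotor equation and regard $\delta_1$ as an input. Let $F(s)$ be the transfer function from $\delta_1$ to $\lambda_1\langle f_1,j\bar\xi_1\rangle$.

With $z(s)=R_1+L_1(s+j\bar\omega)$, we have $f_1^+=(v_1^++R_1a_1j\bar\xi_1\delta_1)/z(s)$. Thus the input acts on the locked system as $g$ injections of size $O(|\delta_1|)$. Since $|z(s)|\gtrsim1+|s|$ on $\mathbb H$, Lemma 2 with $1/p=\hat\mu(s)$ shows that $F$ is analytic there and

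$$|F(s)|\lesssim(1+|s|)\,g^{\hat\mu(s)}. \tag{10}$$

The static response to $\delta_1$ is a rigid rotation of the steady state, so $F(0)=\mathcal K_1+k_1$. By a Schur complement, the closed-loop eigenvalues in $\mathbb H$, with multiplicity, are the zeros of

$$\chi(s)=s\big(J_1s+D_1-\Delta(s)\big),\qquad \Delta(s)=\frac{F(s)-F(0)}s. \tag{11}$$

For real $s$, the second factor is real and tends to $+\infty$ as $s\to\infty$. Hence

$$D_1<F'(0)\quad\Longrightarrow\quad\text{the system is unstable for every }J_1>0. \tag{12}$$

### B. Network Stability Results

**Proposition 1 (Sufficient damping and inertia):** There is $c_1>0$ such that every admissible system with $g\ge3$ is stable if

$$D_1\ge c_1g^\mu\ln g\qquad\text{and}\qquad D_1+J_1\ge c_1\sqrt g.$$

*Proof:* Put $r=\epsilon/\ln g$. Since $\hat\mu(s)\le\mu+O(|s|)$ near zero, (10) gives $|\Delta|\lesssim g^\mu\ln g$ on $|s|=r$. By the maximum principle, the same bound holds for $|s|\le r$.

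Now let $\operatorname{Re}s\ge0$ and $|s|\ge r$. If $|s|\ge1$, (10) gives $|\Delta|\lesssim\sqrt g$. If $|s|\le1$, then $\hat\mu(s)\le\mu'$ for a constant $\mu'<1/2$, so $|\Delta|/|s|\lesssim g^{\mu'}\ln^2g\lesssim\sqrt g$. In both cases $|\Delta(s)|\lesssim\sqrt g\,\min\{1,|s|\}$.

On the closed right half-plane,

$$|J_1s+D_1|\ge\max\{D_1,J_1|s|\}\ge\tfrac12(D_1+J_1)\min\{1,|s|\}.$$

For large $c_1$, the second factor in (11) therefore has no zero there. ∎

**Proposition 2 (Necessary damping and inertia):** Fix one tuple in $\mathcal P$ and use it for all SGs, apart from $J_1,D_1$. There is $c_2>0$ such that the following hold.

- **(a)** For every large $g$, some admissible radial system is unstable for all $J_1>0$ and all $D_1\le c_2g^\mu\ln g$. It has one constant-current load, and its other loads are linear.
- **(b)** For every large $g$, some admissible radial system with linear loads is unstable for all $J_1>0$ and all $D_1\le c_2g^\mu$.
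- **(c)** Fix $0<\eta<1/2$. If $g$ is large enough and $D_1+J_1\le g^{1/2-\eta}$, some admissible radial system with linear loads is unstable.

The proof is in Appendices B and C.

**Corollary 1:** Let $D^\star(g)$ be the infimum of the values $D_1$ for which some $J_1$ makes every admissible system with $g$ SGs stable. Then

$$D^\star(g)\asymp g^{\mu}\ln g\qquad(g\to\infty).$$

Moreover, take any SG that exports real power and satisfies (4), however large its damping. Under (3), sufficiently many identical copies are unstable on some admissible radial network with linear loads.

*Proof:* The first claim combines Propositions 1 and 2(a). The second is Proposition 2(b) with $D_1$ fixed. ∎

The next result measures the gain over the existing certificate.

**Proposition 3:** If $g$ is large and an admissible system satisfies the hypotheses of the network stability result [1, Proposition 4], then $D_1\gtrsim g$.

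The proof is in Appendix D.

*Remark 2:* The lower bounds limit what can be guaranteed under A1–A3, and they do not describe typical grids. The examples use stiff lines and large static susceptances. In (a), internal bus voltages grow like $g^\mu$. In (b) and (c), the rotor angles are spread around the circle. For linear loads alone, our damping bounds differ by a factor $\ln g$. For $D_1+J_1$, they match only in the exponent.

### C. Averaged Rotor-Angle Feedback

The growth with $g$ can be avoided by broadcasting an average, an architecture also used in secondary frequency control [13]:

$$\gamma_i=-a_i\Big(\xi_i-\bar\xi_i\,\frac1g\sum_{l=1}^g\xi_l/\bar\xi_l\Big). \tag{13}$$

**Proposition 4:** Replace (3) by (13). Let the SGs share $R,L,\lambda$, with these values and their operating points taken from $\mathcal P$, and let them share arbitrary $J,D>0$. There is $c_3>0$, independent of $g$, such that $D\ge c_3(1+\sqrt J)$ gives stability on every network satisfying A2–A3 with such a steady state.

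*Proof: Step 1 (Reduction).* Regard all angles $\boldsymbol\delta$ as inputs, and let $\mathbf F(s)$ be the transfer matrix to the torques $\lambda\langle f_i,j\bar\xi_i\rangle$. The equivalent injections have $\ell^2$ norm $O(\|\boldsymbol\delta\|)$, so Lemma 2 gives $\|\mathbf F(s)\|\lesssim1+|s|$ on $\mathbb H$. By the maximum principle, $\mathbf F(s)=\mathbf F(0)+s\boldsymbol\Delta(s)$ with $\|\boldsymbol\Delta\|\lesssim1$ for $\operatorname{Re}s\ge0$.

Put $\pi(s)=Js^2+Ds$ and $\mathbf A=\operatorname{diag}(\mathcal K_i+k)-\mathbf F(0)$. The eigenvalues in $\mathbb H$ are the zeros of $\det(\pi\mathbf I+\mathbf A-s\boldsymbol\Delta)$. Rotational invariance gives $\mathbf A\mathbf 1=0$.

*Step 2 (Coercivity).* For real $\boldsymbol\delta\perp\mathbf1$, the only static sources are the voltages $E_i=Raj\bar\xi_i\delta_i$ in (6). Passivity gives $R\|f\|^2\le\langle f,E\rangle$, and hence $\langle f,E\rangle\le\|E\|^2/R$. Therefore

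$$\boldsymbol\delta^{\mathsf T}\mathbf F(0)\boldsymbol\delta=(L/R)\langle f,E\rangle\le k\|\boldsymbol\delta\|^2.$$

So the compression $\mathbf A_\perp$ of $\mathbf A$ to $\mathbf 1^\perp$ has symmetric part at least $\mathcal K_0\mathbf I$, where $\mathcal K_0=\min_{\mathcal P}\mathcal K>0$.

*Step 3 (Small gain).* Let $\operatorname{Re}s\ge0$, so that $|\pi|\ge D|s|$. If $|\pi|\le2\|\mathbf A\|$, then $\operatorname{Re}\pi\ge-4\|\mathbf A\|^2J/D^2\ge-\mathcal K_0/2$ for large $c_3$. Otherwise a Neumann series applies. In both cases $\|(\pi\mathbf I+\mathbf A_\perp)^{-1}\|\lesssim1/(1+|\pi|)$.

Since $\mathbf A$ is block triangular, $\|(\pi\mathbf I+\mathbf A)^{-1}\|\lesssim1/|\pi|$ for $s\ne0$. Thus $\|s(\pi\mathbf I+\mathbf A)^{-1}\boldsymbol\Delta\|\lesssim1/D$, which is at most $1/2$ for large $c_3$. The determinant is then $\pi\det(\pi\mathbf I+\mathbf A_\perp)$ times a factor bounded away from zero. Its only zero with $\operatorname{Re}s\ge0$ is a simple one at the origin. ∎

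## V. Examples

The machine tabulated in [1] has $\bar\omega=1$, $J=3.53$, $D=19$, $R=0.0211$, $L=2.1$ and $\lambda=0.711$. At $\bar I/\bar\xi=0.046-0.284j$, it has $\mathcal K>0$ and $\langle\bar V,\bar I\rangle\approx-0.2$. With $\sigma=R/L$, condition (4) reduces to $D-\sigma J>\lambda^2/(4R)$, which reads $18.96>5.99$. Corollary 1 therefore applies to this machine.

The exponent depends only on the largest $X/R$ ratio allowed for the lines:

| Largest $X/R$ | 0.5 | 1 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\mu$ | 0.053 | 0.146 | 0.342 | 0.450 | $\to0.5$ |

## VI. Conclusion

Under A1–A3, the worst-case damping required by leader-based rotor-angle feedback has the exact order $g^{\sin^2(\theta/2)}\ln g$, and the exponent for damping plus inertia is $1/2$. The linear requirement of the existing certificate can thus be reduced substantially, but it cannot be made independent of $g$ without changing the feedback. For SGs with equal parameters, averaging is one such change. It remains open whether the logarithm is needed when all loads are linear.

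## Appendix

### A. Proof of Lemma 3

*Step 1 (Construction).* Put $\vartheta=\arg(\alpha+j\bar\omega+j\nu)$ and $\varsigma=\sin(\vartheta/2)$, so that $\mu^+(j\nu)=\varsigma^2$. Define

$$h=\frac1{\ln n},\quad t=e^{j(\vartheta-\pi)/2},\quad \zeta=\frac1{1-ht},\quad \rho=|\zeta|^2\Big(1+\frac{h\cos\vartheta}{\varsigma}+h^2\Big),\quad N=\Big\lceil\frac\varsigma{h^2}\Big\rceil.$$

Since $\operatorname{Re}t=\varsigma$ and $2\varsigma^2+\cos\vartheta=1$, we have $\ln|\zeta|=h\varsigma+O(h^2)$ and $\ln\rho=h/\varsigma+O(h^2)$. Hence

$$\rho^N\asymp n,\qquad|\zeta|^N\asymp n^{\varsigma^2}.$$

Number the buses from $0$ at $\mathsf A$ to $N$ at $\mathsf B$, and put $\Lambda=(K+2)/\varsigma$. Choose the elements as follows, with admittances evaluated at $s=j\nu$.

- Line $m$ joins buses $m-1$ and $m$. It has $R=\alpha L$ and admittance $(\Lambda/h)\rho^{N-m}e^{-j\vartheta}$.
- Bus $m$, for $0<m<N$, has the shunt admittance $\Lambda\rho^{N-m}t^*(1-\zeta/\rho)$. Its real part is positive because $\operatorname{Re}\{t^*\zeta\}=|\zeta|^2(\varsigma+h\cos\vartheta)<\rho\varsigma$, so Remark 1 applies.
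- Both end buses have $G=1$ and $C=1/\alpha$. Bus $\mathsf A$ has the load $\Upsilon(V)=nV$.
- Bus $\mathsf B$ has the linear load that makes its total admittance to ground, including $Y_{\mathsf B}^{\rm ext}$, equal to $\Lambda t^*$. This load has conductance at least $\Lambda\varsigma-1-K=1$.

*Step 2 (Part 1).* On $\mathbb H$, the total admittances to ground at $\mathsf A$ and $\mathsf B$ have real parts at least $n$ and $1$. Inject a unit current at $\mathsf A$ and sum as in Lemma 2, with $1/p=\mu^+(s)$:

$$n|v_{\mathsf A}|^p+|v_{\mathsf B}|^p\le|v_{\mathsf A}|^{p-1}.$$

This gives $|v_{\mathsf A}|\le1/n$ and then $|v_{\mathsf B}|\le n^{1/p-1}$. If $\mu^+(s)=0$, let $p\to\infty$. A unit injection at $\mathsf B$ gives $|Z_{\mathsf{BB}}|\le1$ in the same way. Symmetry of the nodal matrix gives $Z_{\mathsf{AB}}=Z_{\mathsf{BA}}$.

*Step 3 (Part 2).* At $s=j\nu$, take $v_m=\zeta^m$. Since $v_{m-1}-v_m=-htv_m$ and $-e^{-j\vartheta}t=t^*$, line $m$ carries the current $\Lambda\rho^{N-m}t^*v_m$. By the choice of the shunts, KCL holds at buses $1,\dots,N$. The injection needed at $\mathsf A$ is $O(n)$. Hence $|Z_{\mathsf{BA}}(j\nu)|\gtrsim|\zeta|^N/n\asymp n^{\varsigma^2-1}$.

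*Step 4 (Part 3).* Taylor expansion gives $\mu^+(s)=\mu+\operatorname{Re}\{\kappa s\}+O(|s|^2)$. By Part 1, the analytic function

$$\Phi(s)=n^{1-\mu-\kappa s}Z_{\mathsf{BA}}(s)$$

is $O(1)$ on $|s|\le\epsilon/\sqrt{\ln n}$. By Part 2, $|\Phi(0)|\gtrsim1$. Cauchy's estimate gives $\Phi'(0)/\Phi(0)=O(\sqrt{\ln n})$, which is the claim. ∎

### B. Proof of Proposition 2(a)

Orient the fixed operating point so that $\bar V>0$, and put $y_0=-\bar I/\bar V$. Then $\operatorname{Re}y_0>0$. An SG *of phase $u$*, where $|u|=1$, has the phasors $u\bar V,u\bar I,u\bar\xi$.

A *tie* is a line with admittance $y(s)=1/(L_t(\alpha+j\bar\omega+s))$. We fix $L_t$ so large that $y=y(0)$ satisfies $|y|\le\frac14\min\{1,\operatorname{Re}y_0\}$.

*Step 1 (Network).* Tie each of the $n=g-1$ followers, all of phase $1$, to bus $\mathsf A$. Use the feeder of Lemma 3 with $\nu=0$, $Y_{\mathsf A}^{\rm ext}=ny(s)$ and $Y_{\mathsf B}^{\rm ext}=y(s)$. Tie $\mathsf B$ to a new bus $\mathsf Q$, and tie $\mathsf Q$ to the leader's bus. Define

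$$S(s)=ny(s)^2Z_{\mathsf{BA}}(s),\qquad u=S(0)/|S(0)|,\qquad Y_*=y_0+1/z(0).$$

Then $|S(0)|\asymp n^\mu$ and $|Y_*|\ge4|y|$. Choose the leader's phase $u_1$ so that $ju_1\bar\xi$ is a positive multiple of $yu/(z(0)Y_*)$.

*Step 2 (Steady state).* Prescribe $\bar V_{\mathsf Q}=u\bar V$. The feeder voltages are then determined, and Part 1 of Lemma 3 gives $|\bar V_{\mathsf A}|\le2|y|\bar V\le\bar V$.

KCL at the SG buses holds if the followers have the shunt admittance $y_0-y(1-\bar V_{\mathsf A}/\bar V)$ and the leader has $y_0-y(1-u/u_1)$. Both have real part at least $\frac12\operatorname{Re}y_0$.

The net inflow at $\mathsf Q$ is $(|S(0)|+y_1)\bar V_{\mathsf Q}$, where

$$y_1=y^2Z_{\mathsf{BB}}(0)-2y+yu_1/u,\qquad|y_1|<1.$$

Absorb it by a shunt of admittance $2+y_1$ and the load

$$\Upsilon(V)=M\bar V\,\psi(|V|)\,V/|V|,\qquad M=|S(0)|-2\asymp n^\mu.$$

Here $\psi$ is smooth and nondecreasing, is proportional to its argument near zero, and equals $1$ beyond $\bar V/2$. This constant-current load is the gradient of a radial convex function, so it satisfies A3. Its Jacobian at $\bar V_{\mathsf Q}$ is $M\Pi$, where $\Pi$ is the orthogonal projection onto the direction $ju$. The system is admissible.

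*Step 3 (Equation at $\mathsf Q$).* Apply the input $\delta_1=1$. By symmetry, all followers have the same terminal response $\mathbf v_f(s)$. Lemma 2 with $p=2$ gives $n|\mathbf v_f|^2\lesssim g$ on $|s|\le\epsilon$. Thus $(v_f^+)'(0)=O(1)$, while $v_f^+(0)=j\bar V$ by rigid rotation.

Let $Y_\ell(s)$ be the sum of the shunt, tie and stator admittances at the leader's bus. Then $Y_\ell(0)=Y_*+yu/u_1$, and $\operatorname{Re}Y_\ell\gtrsim1$ on $\mathbb H$. Eliminating the feeder and the leader's bus from KCL at $\mathsf Q$ gives

$$\hat Y(s)v_{\mathsf Q}^++M(\Pi\mathbf v_{\mathsf Q})^+=S(s)v_f^+(s)+\hat w(s). \tag{14}$$

The functions $\hat Y$ and $\hat w$ are analytic and $O(1)$ on $|s|\le\epsilon$. Moreover, $\hat Y(0)=2+yu_1/u-y^2/Y_\ell(0)$ has real part at least $1$.

Differentiate (14) at zero, using $v_{\mathsf Q}^+(0)=ju\bar V$. The number $x=(v_{\mathsf Q}^+)'(0)$ satisfies

$$\hat Y(0)x+M\Pi x=W,\qquad W=j\bar VS'(0)+O(n^\mu).$$

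By Part 3 of Lemma 3, $W=u\bar V|S(0)|\big(j\kappa\ln n+O(\sqrt{\ln n})\big)$. Since $\operatorname{Re}\{j\kappa\}>0$, it follows that

$$|W|\asymp\langle u,W\rangle\asymp n^\mu\ln n.$$

*Step 4 (Torque on the leader).* Pairing the equation for $x$ with $x$ gives $|x|\le|W|$. Its component along $ju$ then gives $|\Pi x|\lesssim|W|/M\lesssim\ln n$. Its component along $u$ gives

$$\operatorname{Re}\{\hat Y(0)\}\,\langle u,x\rangle=\langle u,W\rangle+O(\ln n).$$

So $x=ux_r+O(\ln n)$ with real $x_r\gtrsim n^\mu\ln n$.

The equations at the leader's bus give $(f_1^+)'(0)=yx/(z(0)Y_\ell(0))+O(1)$. By the choice of $u_1$,

$$F'(0)=\frac{\lambda|y|\,x_r}{|z(0)Y_*|}\operatorname{Re}\frac1{1+yu/(u_1Y_*)}+O(\ln n)\gtrsim g^\mu\ln g,$$

where we used $|y/Y_*|\le1/4$. The claim follows from (12). ∎

### C. Proof of Proposition 2(b) and 2(c)

We keep $y_0$ and the ties of Appendix B.

*Step 1 (Cells).* A *cell* is a follower whose bus has the shunt admittance $y_0-y$ at $s=0$ and is tied to a hub of zero steady-state voltage. Cells of types $1$ and $2$ have $G=\operatorname{Re}\{y_0-y\}$ and the capacitances $C^{(1)}=G/\alpha$ and $C^{(2)}=G/(2\alpha)$. Their static susceptances make their admittances at $s=0$ equal.

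A cell of type $l$ and phase $u$ delivers the steady current $uy\bar V$ to the hub. By rotational covariance, the deviation of this current has the upper sideband

$$-Y_l(s)v^+-u^2\tilde Y_l(s)v^-+u\,m_l(s)\delta_1, \tag{15}$$

where $\mathbf v$ is the hub voltage. The rational functions in (15) are analytic on $\mathbb H$ and independent of $g$, and $\operatorname{Re}Y_l\ge0$ there by passivity.

We claim that $m=m_1-m_2$ satisfies $m(0)=0$ and $m'(0)\ne0$. Ground the hub, take $u=1$, and let $\mathbf Y_l(s)$ be the total $2\times2$ admittance at the cell's bus. It is invertible on $\mathbb H$, and $\mathbf Y_1-\mathbf Y_2=(C^{(1)}-C^{(2)})s\mathbf I$. The bus voltages are $\mathbf Y_l^{-1}\mathbf w$ for the same constant $\mathbf w\ne0$.

Their difference vanishes at zero and has the derivative $-(C^{(1)}-C^{(2)})\mathbf Y_1(0)^{-2}\mathbf w\ne0$. The two components of this vector are conjugate, so the upper one is nonzero. Multiplication by $y(s)$ proves the claim.

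*Step 2 (Network).* Write $g=4n+3r+3$ with $0\le r\le3$, and let $\beta$ be a real parameter. Attach to hub $\mathsf A$:

- $n$ cells of type 1 at each of the phases $e^{j\beta}$ and $je^{j\beta}$;
- $n$ cells of type 2 at each of the phases $-e^{j\beta}$ and $-je^{j\beta}$;
- $r$ cells of type 1 at each cube root of unity.

Attach to hub $\mathsf B$ two cells of type 1 with the phases $e^{\pm3\pi j/4}$. Attach also the leader, with phase $1$, line admittance $\sqrt2\,y(s)$ and shunt admittance $y_0-\sqrt2\,y$.

The steady currents cancel at each hub. Joining the hubs by a feeder with zero steady-state voltage therefore gives an admissible radial system with linear loads.

At each hub, $\sum u^2=0$ over the cells of each type. The terms in $v^-$ in (15) cancel, and the hubs present scalar admittances that do not depend on $\beta$. We use the feeder of Lemma 3 for these admittances and an offset $\nu$ chosen below.

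The net source at $\mathsf A$ is $n(1+j)e^{j\beta}m(s)\delta_1$. By superposition,

$$F(s)=F_0(s)+e^{j\beta}F_+(s)+e^{-j\beta}F_+(s^*)^*,\qquad F_+(s)=n\,\ell(s)Z_{\mathsf{BA}}(s)m(s). \tag{16}$$

Here $\ell(s)$ is a nonzero constant times $y(s)/(z(s)Y_\ell(s))$, with $Y_\ell$ the total admittance at the leader's bus. It is independent of $g$ and has no zero on $\mathbb H$.

The term $F_0$ is the response to the sources of the three SGs at $\mathsf B$. It is independent of $\beta$, and Lemma 2 with $p=2$ gives $|F_0(s)|\lesssim1+|s|$.

*Step 3 (Part (b)).* Take $\nu=0$. Since $m(0)=0$, Lemma 3 gives

$$|F_+'(0)|=n\,|\ell(0)Z_{\mathsf{BA}}(0)m'(0)|\gtrsim n^\mu.$$

Cauchy's estimate gives $F_0'(0)=O(1)$. Choose $\beta$ so that $e^{j\beta}F_+'(0)>0$. Then $F'(0)\gtrsim g^\mu$, and (12) applies.

*Step 4 (Part (c)).* As $\nu\to\infty$, $\mu^+(j\nu)\to1/2$. The rational function $m$ has finitely many zeros. We can thus fix $\nu>\bar\omega$ with $\mu^+(j\nu)>1/2-\eta$ and $m(j\nu)\ne0$. Lemma 3 gives

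$$|F_+(j\nu)|\gtrsim n^{\mu^+(j\nu)},\qquad|F_+(-j\nu)|\lesssim n^{\mu^+(-j\nu)},$$

and $\mu^+(-j\nu)<\mu^+(j\nu)$.

By (11) and (16), the characteristic function is

$$\chi_\beta(s)=\chi_0(s)-e^{j\beta}F_+(s)-e^{-j\beta}F_+(s^*)^*,$$

where $\chi_0(s)=J_1s^2+D_1s+\mathcal K+k-F_0(s)$ does not depend on $\beta$. The hypothesis gives $|\chi_0(j\nu)|\lesssim g^{1/2-\eta}$. For large $g$, therefore,

$$|F_+(j\nu)|>|\chi_0(j\nu)|+|F_+(-j\nu)|.$$

For small $x>0$, the loop $\beta\mapsto\chi_\beta(x+j\nu)$, $0\le\beta\le2\pi$, then winds once around the origin. For large $x$, the term $J_1s^2$ dominates and the winding number is zero. Hence $\chi_\beta(x+j\nu)=0$ for some $x>0$ and some $\beta$. The corresponding system is unstable. ∎

### D. Proof of Proposition 3

Let $\mathbf M\succ0$ be the matrix (4) of the leader, with its own parameter $\sigma_1>0$. The network inequality of [1] has the form

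$$\frac1d-P+\frac{(r-q)^2}{\Theta}>0, \tag{17}$$

where

$$d=\mathbf e_2^{\mathsf T}\mathbf M^{-1}\mathbf e_2,\quad r=\frac{\mathbf e_2^{\mathsf T}\mathbf M^{-1}\mathbf b}d,\quad P=\sum_{i=1}^g\frac{a_i^2}{4G_i},\quad q=\sum_{i=1}^g\frac{a_iC_i\langle\bar\xi_i,\bar V_i\rangle}{2G_i}.$$

Here $\mathbf e_2=(0,1,0)^{\mathsf T}$, and $\mathbf b$ has the second entry $b_2=-(\sigma_1D_1+2\mathcal K_1+k_1)$. Dropping nonnegative terms from the definition of $\Theta$ in [1] gives

$$\Theta\ge\mathbf b^{\mathsf T}\mathbf M^{-1}\mathbf b-r^2d+\tau,\qquad\tau=\sum_{i=1}^g\Big(\frac{L_i^2\langle\bar I_i,j\bar\xi_i\rangle^2}{R_i}+\frac{C_i^2|\bar V_i|^2}{G_i}\Big).$$

*Step 1 (Network terms).* By A3, $\Upsilon_b(0)=0$, so the loads absorb power. Power balance gives $\sum_iG_i\lesssim g$, and Cauchy–Schwarz gives $P\gtrsim g$.

Write $\bar I/\bar\xi=I_d+jI_q$. Power export means $R|\bar I|^2+\bar\omega\lambda I_q<0$, so $-\bar\omega\lambda<RI_q<0$. Also $I_d>0$ by (4). Hence $\langle\bar V,j\bar\xi\rangle=RI_q+\bar\omega LI_d+\bar\omega\lambda>0$.

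By compactness, $\tau\gtrsim g$ and $\langle\bar\xi_i,\bar V_i\rangle^2\le(1-c)|\bar V_i|^2$ for a constant $c>0$. Cauchy–Schwarz then gives $q^2\le(1-c)P\tau$.

*Step 2 (Leader terms).* Positivity of the lower $2\times2$ principal minor of $\mathbf M$ gives $\sigma_1\lesssim1$. Therefore $1/d\le\sigma_1\mathcal K_1\lesssim1$. Applying Cauchy–Schwarz to $\mathbf e_2^{\mathsf T}(\mathbf b-r\mathbf e_2)$ gives

$$(b_2-r)^2\le\sigma_1\mathcal K_1\big(\mathbf b^{\mathsf T}\mathbf M^{-1}\mathbf b-r^2d\big)\lesssim\Theta.$$

Since $\Theta\ge\tau$, inequality (17) implies

$$\sqrt P\le|b_2|/\sqrt\tau+\sqrt{(1-c)P}+O(1).$$

For large $g$, this gives $|b_2|\gtrsim\sqrt{P\tau}\gtrsim g$, and hence $D_1\gtrsim g$. ∎
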